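\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arsinh}{arsinh}
\allowdisplaybreaks

\title{Total Overlap in Tandem Queues: A Sharp Lower Bound for Identical Infinite Server Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total time $Z_N$ that two customers spend in the same station while crossing $N$ infinite server stations in series. The service times are positive, independent and identically distributed, and independent of the arrivals. Gao and Pender analyzed two exponential stations. We determine how far the overlap can be reduced on a long line when the service distribution is arbitrary. For every arrival process, the infimum of $\E Z_N/\E Z_1$ over service distributions with $0<\E Z_1<\infty$ is
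\[
\frac{\log^2N}{\pi^2}+O(\log N\log\log N).
\]
The nearly optimal distributions are explicit and depend on $N$. For a distribution that does not depend on $N$, we give a series test for how slowly $\E Z_N$ can grow. If the service time is nonconstant and has finite mean, we also show that $Z_N/\log^2N\to\infty$ in probability, and that no faster rate holds for this whole class.
\end{abstract}

\section{Introduction}

A tandem queue describes a facility in which every customer visits the same stations in the same order. Clinics, airport screening areas and production lines are familiar examples. When each station has ample capacity, nobody waits and customers can pass one another. Two customers may then meet, separate, and meet again much farther down the line.

The time that two customers share at a station is called their overlap time. Kang et al.\ \cite{kang} used it to measure the risk of disease transmission, and Palomo and Pender \cite{pp1,pp2} computed its distribution in a single infinite server queue. The recent papers of Dimitriou \cite{dim} and Newman and Pender \cite{np} also concern one station. The closest work to ours is that of Gao and Pender \cite{gp}, who found the joint distribution and moments of the overlap times in two identical exponential infinite server stations. They proposed longer lines and general arrival and service processes as directions for further work.

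We consider these extensions together and ask an extremal question about the sum $Z_N$ of the overlap times at $N$ stations. With exponential service, $\E Z_N$ has order $\sqrt N$. A heavier tail separates the customers faster, but it also makes their occasional meetings longer. How small can $\E Z_N$ be, relative to the mean overlap $\E Z_1$ at the first station? We show that the answer is asymptotic to $\pi^{-2}\log^2N$, whatever the arrival process. In particular, no choice of a common service distribution keeps the mean exposure of a pair bounded along the line, if the pair can meet at the first station.

\subsection{Connection to Random Walks}

The lag between the two customers performs a symmetric random walk from station to station. When service has finite mean, this walk is recurrent by the theorem of Chung and Fuchs \cite{cf}. Recurrence alone gives no rate, and with infinite mean the walk may be transient. Erd\H{o}s and Hunt \cite{eh} proved that a walk with continuous symmetric steps makes, on average, at least a constant times $\log N$ changes of sign in $N$ steps. Their bound is distribution-free, but it counts overtakings and does not measure the time spent together.

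Uchiyama \cite{uch} bounded the potential kernel of a mean zero walk in terms of the tails of its steps. Alexander and Berger \cite{ab} studied the common epochs of two independent renewal processes. Our quantity is instead the time during which two such processes have equal counts. To our knowledge, neither the order $\log^2N$ nor the constant was known for this problem. The classical tools that we use are credited where they appear.

\subsection{Contributions of the Paper}

All results concern identical infinite server stations with independent service times that are also independent of the arrivals.
\begin{itemize}
\item We prove that $\E Z_N/\E Z_1\ge(\pi^{-2}-o(1))\log^2N$, uniformly over arrival processes and over service distributions with $0<\E Z_1<\infty$. Explicit distributions that depend on $N$ show that the constant is optimal (Theorem \ref{main}).
\item For a fixed distribution in this class, we give a series test for the slowest growth of $\E Z_N$. For example, $O(\log^2N\log\log N)$ is impossible, while $O(\log^2N(\log\log N)^{1+\delta})$ is possible for each $\delta>0$ (Theorem \ref{fixed}).
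\item For nonconstant service with finite mean, we prove that $Z_N/\log^2N\to\infty$ in probability and that this rate is optimal for the class (Theorem \ref{tail}).
\end{itemize}

\subsection{Organization of Paper}

Section \ref{model} sets up the model and a Fourier representation of the mean overlap. Section \ref{worst} solves the extremal problem, and Section \ref{fix} treats a fixed service distribution. Section \ref{examples} works out three examples, and Section \ref{conclusion} lists open questions. Two technical lemmas are proved in the Appendix.

\section{Overlap Times in Networks of Queues}\label{model}

All service times are independent copies of a random variable $S$ with distribution $G$ on $(0,\infty)$. We write $\Gb(u)=\PP(S>u)$ and $\phi(t)=\E e^{\ii tS}$. We follow customers $n$ and $n+k$, and let $A$ be the time between their arrivals. We assume only that $A$ is finite, nonnegative and independent of the service times. In the Poisson model of \cite{gp}, $A$ has an Erlang distribution.

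\subsection{Single Station Overlap Time}

For $b\ge0$, define
\[
g_b(u)=\Gb(u+b)\mathbf 1\{u\ge0\},\qquad \theta_b(t)=\E e^{\ii t(S-b)^+}.
\]
Suppose that one customer enters a station at time $0$ and the other at time $-x$. Both are present at time $u$ with probability $g_0(u)g_0(u+x)$. Their mean overlap is therefore
\[
r(x)=\int_{\mathbb R}g_0(u)g_0(u+x)\,du=\int_0^\infty\Gb(u)\Gb(u+|x|)\,du .
\]
The function $r$ is even and nonincreasing on $[0,\infty)$. Also $r(0)-a\le r(a)\le r(0)$ for $a\ge0$.

We call $G$ \emph{admissible} if the mean overlap $\E r(A)$ at the first station is positive and finite. Equivalently, $\PP(S>A)>0$ and $r(0)=\int_0^\infty\Gb(u)^2du<\infty$. An admissible distribution may have infinite mean.

\subsection{Overlap in a Tandem Network}

Let $T_i$ and $T_i'$ be the sums of the first $i$ service times of customers $n$ and $n+k$, and put $X_i=T_i'-T_i$. As in \cite{gp}, the overlap at station $i$ is
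\[
O^{(i)}_{n,n+k}=\bigl(\min(T_i,A+T_i')-\max(T_{i-1},A+T_{i-1}')\bigr)^+ .
\]
Set $Z_N=\sum_{i=1}^NO^{(i)}_{n,n+k}$, and let $W_N(a)$ be its mean when $A=a$. Thus $\E Z_N=\E W_N(A)$. With $q_i(u)=\PP(T_i\le u<T_{i+1})$, we have
\begin{equation}\label{W}
W_N(a)=\sum_{i=0}^{N-1}\E\,r(a+X_i)=\sum_{i=0}^{N-1}\int_0^\infty q_i(u)q_i(u+a)\,du .
\end{equation}
The first expression conditions on the lag at the entrance to station $i+1$. The second integrates the probability that both customers are in that station.

\begin{lemma}\label{fourier}
Suppose that $r(0)<\infty$, and let $\Phi_N(t)=\sum_{i=0}^{N-1}|\phi(t)|^{2i}$. For $0\le a\le b$,
\begin{align}
W_N(a)&=\frac1\pi\int_0^\infty\cos(at)\,\frac{|1-\phi(t)|^2}{t^2}\,\Phi_N(t)\,dt\ \le\ W_N(0),\label{exact}\\
W_N(a)&\ge\frac1\pi\int_0^\infty\frac{|1-\theta_b(t)|^2}{t^2}\,\Phi_N(t)\,dt .\label{positive}
\end{align}
\end{lemma}

\begin{proof}
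The Fourier transform of $g_b\mathbf 1_{[0,R]}$ is $(\E e^{\ii t\min((S-b)^+,R)}-1)/(\ii t)$. Letting $R\to\infty$ shows that the $L^2$ transform of $g_b$ is $(\theta_b(t)-1)/(\ii t)$. By Plancherel's theorem,
\begin{equation}\label{planch}
\int_{\mathbb R}g_b(u)g_b(u+x)\,du=\frac1\pi\int_0^\infty\cos(tx)\,\frac{|1-\theta_b(t)|^2}{t^2}\,dt .
\end{equation}
Since $\E\cos(t(a+X_i))=\cos(at)|\phi(t)|^{2i}$, using this identity for $g_0$ in \eqref{W} gives \eqref{exact}.

For $0\le a\le b$ and all real $u$, both $g_0(u)$ and $g_0(u+a)$ are at least $g_b(u)$. Hence $r(a+x)$ is at least the left side of \eqref{planch}. Setting $x=X_i$, taking expectations and summing gives \eqref{positive}.
\end{proof}

\section{\texorpdfstring{$N$}{N} Stations with an Arbitrary Service Distribution}\label{worst}

Our main result compares the whole line with its first station. This ratio does not depend on the unit of time.

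\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for all $N\ge3$ and every distribution of $A$.
\begin{enumerate}
\item Every admissible $G$ satisfies
\[
\frac{\E Z_N}{\E Z_1}\ge\frac{\log^2N}{\pi^2}-C\log N\log\log N .
\]
\item Some admissible $G$ with finite mean, depending on $N$ and on the distribution of $A$, satisfies
\[
\frac{\E Z_N}{\E Z_1}\le\frac{\log^2N}{\pi^2}+C\log N\log\log N .
\]
\end{enumerate}
\end{theorem}

The proof is guided by the case $a=0$, $r(0)=1$. Put $f=(1-|\phi|^2)/|1-\phi|^2$. Away from the lowest frequencies, the integrand in \eqref{exact} is roughly $1/(t^2f(t))$. Positivity of the service times limits the integral of $f$ near the origin to about $\pi$. The best way to spread this mass over $[1/N,1]$ is $f(t)=\pi/(t\log N)$, which suggests the value $\pi^{-2}\log^2N$. We must make this estimate uniform in $G$ and $a$, and then find a distribution that has essentially this $f$.

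\subsection{The Lower Bound}

For $b\ge0$ with $\PP(S>b)>0$, define
\[
h_b(t)=\re\frac1{1-\theta_b(t)},\qquad m_b(s)=\int_0^\infty e^{-su}\,\Gb(u+b)\,du .
\]
The real zeros of $1-\theta_b$ form a discrete set, and $h_b$ is positive elsewhere. The first lemma bounds the mass of $h_b$ and shows that $|1-\theta_b(t)|/t$ is seldom small.

\begin{lemma}\label{half}
Let $\PP(S>b)>0$, $s>0$ and $0<\eps<1$. Then
\begin{equation}\label{mass}
\int_0^{\eps s}h_b(t)\,dt\le\frac{\pi(1+\eps^2)}{2m_b(s)} .
\end{equation}
Moreover, if $B=\{t>0:|1-\theta_b(t)|<\eps^2m_b(s)\,t\}$, then $B\cap(0,y]$ has Lebesgue measure at most $5\eps y$ for every $0<y\le s$.
\end{lemma}

\begin{proof}
See Appendix \ref{apphalf}.
\end{proof}

\begin{proposition}\label{key}
Suppose that $r(0)<\infty$, $0\le a\le b$ and $\PP(S>b)>0$. Let $0<\eps<1/10$ and $0<e\,t_0\le t_1\le s$, and write $m=m_b(s)$. Then
\[
W_N(a)\ge\frac{(1-10\eps)^2\log^2(t_1/t_0)}{\pi D},
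\]
where
\[
D=2(1+\eps)\int_{t_0}^{t_1}h_b(t)\,dt+\frac{2b^2t_1}{\eps^5m^2}+\frac1{\eps^4m^2Nt_0}.
\]
\end{proposition}

\begin{proof}
Let $Q=1-|\phi|^2+1/N$. Since $\Phi_N/N\ge|\phi|^{2N}$, we have
\begin{equation}\label{Q}
Q\,\Phi_N=1-|\phi|^{2N}+\Phi_N/N\ge1 .
\end{equation}
The standard deviation of $e^{\ii tS}$ is $\sqrt{1-|\phi(t)|^2}$, and $|e^{\ii tS}-e^{\ii t(S-b)^+}|\le bt$ for $t>0$. The triangle inequality for standard deviations gives
\[
\sqrt{1-|\phi(t)|^2}\le\sqrt{1-|\theta_b(t)|^2}+bt .
\]
We square this and use $1-|\theta_b|^2\le2\re(1-\theta_b)$ to obtain
\begin{equation}\label{Qup}
Q(t)\le2(1+\eps)\re(1-\theta_b(t))+\frac{2b^2t^2}{\eps}+\frac1N .
\end{equation}

Let $I=[t_0,t_1]\setminus B$, with $B$ as in Lemma \ref{half}. On $I$ we have $|1-\theta_b(t)|^2\ge\eps^4m^2t^2$, so \eqref{Qup} gives $\int_IQ\,|1-\theta_b|^{-2}dt\le D$. Integration by parts and the measure bound in Lemma \ref{half} give
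\[
\int_{B\cap[t_0,t_1]}\frac{dt}t\le5\eps\Bigl(1+\log\frac{t_1}{t_0}\Bigr)\le10\eps\log\frac{t_1}{t_0}.
\]
By the Cauchy--Schwarz inequality, \eqref{Q} and \eqref{positive},
\begin{align*}
(1-10\eps)^2\log^2\frac{t_1}{t_0}\le\Bigl(\int_I\frac{dt}t\Bigr)^2
&\le\int_I\frac{|1-\theta_b|^2}{t^2Q}\,dt\int_I\frac{Q}{|1-\theta_b|^2}\,dt\\
&\le\pi W_N(a)\,D .\qedhere
\end{align*}
\end{proof}

Two situations could make this bound weak. The arrival gap might be much larger than $r(a)$, or much of $r(a)$ might come from very long service times. The next lemma shows that either situation already forces a large total overlap.

\begin{lemma}\label{local}
There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ and $L=\log N$. If $a\ge0$, $r(a)=1$ and $W_N(a)\le L^2$, then
\[
a\le L^9\qquad\text{and}\qquad m_a(L^{-14})\ge1-2/L .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{applocal}.
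\end{proof}

\begin{proof}[Proof of part 1 of Theorem \ref{main}]
Write $L=\log N$. It suffices to prove that
\begin{equation}\label{pointwise}
W_N(a)\ge(\pi^{-2}L^2-CL\log L)\,r(a)\qquad\text{for all }a\ge0,
\end{equation}
and then average over $A$. By enlarging $C$, we may assume that $N$ exceeds any given absolute constant. We may also assume $r(a)>0$, and choose the unit of time so that $r(a)=1$. If $W_N(a)>L^2$, then \eqref{pointwise} holds.

Otherwise Lemma \ref{local} applies. Use Proposition \ref{key} with
\[
b=a,\qquad\eps=L^{-1},\qquad s=L^{-14},\qquad t_1=L^{-24},\qquad t_0=L^5/N .
\]
Here $t_1\le\eps s$, $b\le L^9$ and $m\ge1-2/L$. By \eqref{mass},
\[
D\le\frac{\pi(1+\eps)(1+\eps^2)}m+\frac2{Lm^2}+\frac1{Lm^2}\le\pi+O(1/L),
\]
with an absolute implied constant. Since $\log(t_1/t_0)=L-29\log L$, we get
\[
W_N(a)\ge\pi^{-2}\bigl(1-O(1/L)\bigr)(L-29\log L)^2 ,
\]
which proves \eqref{pointwise}.
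\end{proof}

\subsection{The Extremal Distributions}

We construct the service distribution from its renewal sequence. We use the following theorem of Kaluza \cite{kal}. If $u_0=1$, $u_l>0$ and $u_l^2\le u_{l-1}u_{l+1}$ for all $l\ge1$, then the power series $1-1/\sum_{l\ge0}u_lz^l$ has nonnegative coefficients.

\begin{proposition}\label{construct}
Let $M_j\ge1$ and $c_j>0$, $j=1,2,\dots$, be finite or infinite sequences such that
\[
c_0:=1-\sum_{j\ge1}c_j\arsinh M_j>0 .
\]
There is a nonconstant service time $S$ with values in $\{1,2,\dots\}$ and mean $1/c_0$ such that, for every $N$ and every index $j\ge1$,
\begin{equation}\label{upper}
W_N(0)\le\frac N{c_0^2M_j}+\frac{\log M_j+2}{\pi^2c_j}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\rho_j=\tanh(\frac12\arsinh M_j)$, so that $2\rho_j/(1-\rho_j^2)=M_j$. The measure
\[
\nu(dx)=c_0\,\delta_1(dx)+\sum_{j\ge1}\frac{2c_j}{1-x^2}\,\mathbf 1\{0<x<\rho_j\}\,dx
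\]
has total mass one. The numbers $u_l=\int x^{2l}\nu(dx)$ satisfy Kaluza's conditions by the Cauchy--Schwarz inequality. Their generating function is
\[
U(z)=\int\frac{\nu(dx)}{1-x^2z},
\]
and $(1-z)U(z)\to c_0$ as $z\uparrow1$. Consequently
\[
\E z^S=1-1/U(z)
\]
defines a distribution on the positive integers with mean $1/c_0$.

Let $0<t\le\pi$ and $\sigma=\sin(t/2)$. The function $U$ is continuous on the closed unit disc except at $1$, so $U(e^{\ii t})=1/(1-\phi(t))$. Therefore
\begin{align}
\frac{1-|\phi(t)|^2}{|1-\phi(t)|^2}=2\re U(e^{\ii t})-1
&=\int\frac{1-x^4}{(1-x^2)^2+4x^2\sigma^2}\,\nu(dx)\notag\\
&=\frac1\sigma\sum_{j\ge1}c_j\arctan(M_j\sigma).\label{spectrum}
\end{align}
The last step uses
\[
\frac d{dx}\arctan\frac{2x\sigma}{1-x^2}=\frac{2\sigma(1+x^2)}{(1-x^2)^2+4x^2\sigma^2}.
\]
In particular $|\phi(t)|<1$, so $S$ is nonconstant.

Since $\phi$ has period $2\pi$ and $\sum_{l\in\mathbb Z}(t+2\pi l)^{-2}=1/(4\sigma^2)$, equation \eqref{exact} becomes
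\[
W_N(0)=\frac1\pi\int_0^\pi\frac{|1-\phi(t)|^2}{4\sigma^2}\,\Phi_N(t)\,dt .
\]
Fix $j$ and write $M=M_j$. We have $\Phi_N\le N$ and $|1-\phi(t)|\le|1-e^{\ii t}|\,\E S=2\sigma/c_0$. Hence the interval $(0,\pi/M)$ contributes at most $N/(c_0^2M)$.

On $[\pi/M,\pi]$ we have $M\sigma\ge1$. For $y\ge1$,
\[
\frac1{\arctan y}-\frac2\pi=\frac2\pi\cdot\frac{\arctan(1/y)}{\arctan y}\le\frac1y .
\]
Using $\Phi_N\le1/(1-|\phi|^2)$ and \eqref{spectrum}, we see that this interval contributes at most
\begin{align*}
\frac1{4\pi c_j}\int_{\pi/M}^\pi\Bigl(\frac2{\pi\sigma}+\frac1{M\sigma^2}\Bigr)dt
&=\frac1{4\pi c_j}\Bigl(\frac4\pi\log\cot\frac\pi{4M}+\frac2M\cot\frac\pi{2M}\Bigr)\\
&\le\frac{\log(4M/\pi)+1}{\pi^2c_j}.
\end{align*}
Adding the two contributions proves \eqref{upper}.
\end{proof}

To allow for the arrival gap, multiply the service times of Proposition \ref{construct} by a constant $\kappa>0$. Every service time is then at least $\kappa$. By \eqref{exact}, the rescaled line satisfies
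\begin{equation}\label{scale}
\E Z_N\le\kappa W_N(0),\qquad\E Z_1\ge\E(\kappa-A)^+,
\end{equation}
where $W_N(0)$ refers to the distribution before rescaling.

\begin{proof}[Proof of part 2 of Theorem \ref{main}]
Let $L=\log N$. Apply Proposition \ref{construct} with the single pair $M_1=NL$ and $c_1=1/(1+\arsinh M_1)$. Then $1/c_0=1/c_1=L+\log L+O(1)$, and \eqref{upper} gives
\[
W_N(0)\le\pi^{-2}(L+\log L)^2+O(L).
\]
Since $\E(\kappa-A)^+/\kappa\to1$ as $\kappa\to\infty$, we can choose $\kappa$ in \eqref{scale} so that $\E Z_1>0$ and $\E Z_N/\E Z_1\le W_N(0)+1$.
\end{proof}

\section{\texorpdfstring{$N$}{N} Stations with a Fixed Service Distribution}\label{fix}

We now hold $G$ fixed and let the line grow. Constants in this section may depend on $G$, on the distribution of $A$ and on the sequence $\omega$ below.

\subsection{Mean of the Sum of Overlap Times}

No single distribution is nearly optimal for all $N$, because the finite mass in \eqref{mass} must be shared among infinitely many frequency ranges. The next theorem measures the resulting loss.

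\begin{theorem}\label{fixed}
Fix the distribution of $A$, and let $\omega(N)$, $N\ge2$, be a positive sequence.
\begin{enumerate}
\item Every admissible $G$ satisfies
\[
\sum_{N\ge2}\frac{\log N}{N\,\E Z_N}<\infty\qquad\text{and}\qquad\frac{\E Z_N}{\log^2N}\to\infty .
\]
\item Suppose that $\omega$ is nondecreasing. An admissible $G$ with $\E Z_N=O(\omega(N)\log^2N)$ exists if and only if
\begin{equation}\label{test}
\sum_{N\ge2}\frac1{\omega(N)\,N\log N}<\infty .
\end{equation}
\item If $\omega(N)\to\infty$, then some admissible $G$ has $\liminf_N\E Z_N/(\omega(N)\log^2N)=0$.
\end{enumerate}
The service times in parts 2 and 3 can be chosen nonconstant with finite mean.
\end{theorem}

\begin{proof}
Put $n_j=2^{2^j}$ for $j\ge0$.

For part 1, $\PP(S>A)>0$ implies that some $b\ge0$ has $\PP(A\le b)>0$ and $\PP(S>b)>0$. For $j\ge1$ and $a\le b$, apply Proposition \ref{key} with
\[
\eps=1/20,\qquad s=20,\qquad t_1=1/n_j,\qquad t_0=1/n_{j+1},\qquad N=n_{j+2}.
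\]
Let $D_j$ be the corresponding value of $D$, which does not depend on $a$. The intervals $(t_0,t_1)$ are disjoint, and $\int_0^1h_b<\infty$ by \eqref{mass}. Also $t_1$ and $1/(Nt_0)=1/n_{j+1}$ are summable in $j$. Hence $\sum_jD_j<\infty$.

Averaging over the event $\{A\le b\}$ gives $\E Z_{n_{j+2}}\ge c\,4^j/D_j$ with $c>0$. Since $\E Z_N$ is nondecreasing,
\[
\frac{\log^2N}{\E Z_N}\le CD_j\qquad\text{for }n_{j+2}\le N<n_{j+3}.
\]
The sum of $1/(N\log N)$ over this range is bounded uniformly in $j$. This proves part 1, and also the necessity of \eqref{test}.

For the constructions, take integers $N_j\ge2$ and weights $w_j>0$ with $\sum_{j\ge1}w_j=1/2$. Apply Proposition \ref{construct} with $M_j=N_j$ and $c_j=w_j/\arsinh N_j$, so that $c_0=1/2$. Rescale by any $\kappa$ with $\PP(A<\kappa)>0$. By \eqref{upper} and \eqref{scale}, the resulting distribution is admissible and satisfies
\begin{equation}\label{multi}
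\E Z_{N_j}\le\frac{C\log^2N_j}{w_j}\qquad\text{for all }j\ge1 .
\end{equation}

Suppose that $\omega$ is nondecreasing and \eqref{test} holds. The sum of $1/(N\log N)$ over $n_{j-1}<N\le n_j$ is bounded away from zero, so $\sum_j1/\omega(n_j)<\infty$. Take $N_j=n_j$ and $w_j$ proportional to $1/\omega(n_{j-1})$. For $n_{j-1}\le N\le n_j$, equation \eqref{multi} gives
\[
\E Z_N\le C\omega(n_{j-1})\log^2n_j\le4C\omega(N)\log^2N ,
\]
which proves part 2. For part 3, take an increasing sequence $N_j$ with $\omega(N_j)\ge4^j$, and use $w_j=2^{-j-1}$ in \eqref{multi}.
\end{proof}

\subsection{Tail Distribution of the Sum of Overlap Times}

A large mean could be caused by rare events. When service is nonconstant with finite mean, the lower bound also holds for the typical pair.

\begin{theorem}\label{tail}
Fix the distribution of $A$. If $S$ is nonconstant and $\E S<\infty$, then for every $K>0$,
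\[
\PP(Z_N>K\log^2N)\to1 .
\]
Conversely, for every positive sequence $\omega(N)\to\infty$, there is an admissible, nonconstant service time with finite mean such that $\liminf_N\PP(Z_N>\omega(N)\log^2N)=0$.
\end{theorem}

\begin{proof}
The converse follows from part 3 of Theorem \ref{fixed} and Markov's inequality. For the first statement, bounded convergence allows us to assume that $A=a$ is constant.

\emph{Step 1: the mean number of small lags.} Let $\Gamma_N=\sum_{i=0}^{N-1}\PP(|X_i|\le1)$. By the strong Markov property at the first visit, any interval of length one receives on average at most $\Gamma_N$ visits from $X_0,\dots,X_{N-1}$. Thus \eqref{W} gives
\[
W_N(0)\le2\Gamma_N\sum_{l\ge0}r(l)\le2\Gamma_N\Bigl(r(0)+\int_0^\infty r(x)\,dx\Bigr)\le2\Gamma_N\bigl(\E S+(\E S)^2\bigr).
\]
Part 1 of Theorem \ref{fixed}, applied with zero arrival gap, shows that $\Gamma_N/\log^2N\to\infty$.

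\emph{Step 2: the typical number of small lags.} Let $V_N=\#\{0\le i<N:|X_i|\le2\}$. We claim that for every integer $v\ge1$,
\begin{equation}\label{visits}
\PP(V_N\le v)\le v/\Gamma_N .
\end{equation}
This is a variant of the classical last exit argument; see \cite{de}. Mark an index $0\le i<N$ if
\[
|X_i|\le1\qquad\text{and}\qquad\#\{0\le l<N:|X_{i+l}-X_i|\le2\}\le v .
\]
The two conditions are independent, so the mean number of marked indices is $\Gamma_N\PP(V_N\le v)$. If $i$ is the first marked index, then every marked index $i'$ satisfies $0\le i'-i<N$ and $|X_{i'}-X_i|\le2$. So at most $v$ indices are marked, which proves \eqref{visits}.

\emph{Step 3: from small lags to overlap.} Since $S$ is positive and nonconstant, there are $0<\delta\le\alpha<\beta$ with $\PP(\delta\le S\le\alpha)>0$ and $\PP(S\ge\beta)>0$. Fix an integer $J>(a+2)/(\beta-\alpha)$. Define
\[
\tau_1=0,\qquad\tau_{l+1}=\inf\{i\ge\tau_l+J:|X_i|\le2\}.
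\]
The blocks $[\tau_l,\tau_l+J)$ contain every time at which the walk is in $[-2,2]$. By \eqref{visits},
\begin{equation}\label{tau}
\PP(\tau_l\ge N)\le\PP(V_N\le Jl)\le Jl/\Gamma_N .
\end{equation}
In particular, every $\tau_l$ is almost surely finite.

On entering station $\tau_l+1$, one customer leads by at most $a+2$, where a tie is resolved in favor of customer $n$. Call trial $l$ successful if, at each of the stations $\tau_l+1,\dots,\tau_l+J$, this customer needs at least $\beta$ and the other needs between $\delta$ and $\alpha$. By the strong Markov property, the trials are independent and have a common success probability $p>0$.

In a successful trial the lead is reversed. At the station where this happens, the trailing customer enters no earlier than the leader and leaves first. The overlap there is that customer's whole service time, which is at least $\delta$.

Finally, let $l=\lceil2K\log^2N/(p\delta)\rceil$. By Step 1 and \eqref{tau}, $\PP(\tau_l<N-J)\to1$. By the weak law of large numbers, more than $pl/2$ of the first $l$ trials succeed with probability tending to one. When both events occur, $Z_N>\delta pl/2\ge K\log^2N$.
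\end{proof}

\section{Examples}\label{examples}

\subsection{Exponential Service}

Let $S$ be exponential with rate $\mu$, as in \cite{gp}. Then $|1-\phi|^2=1-|\phi|^2=t^2/(\mu^2+t^2)$, and \eqref{exact} gives
\[
W_N(0)=\frac1{2\mu}\sum_{i=0}^{N-1}\binom{2i}i4^{-i},\qquad
0\le W_N(0)-W_N(a)\le\frac1\pi\int_0^\infty\frac{1-\cos at}{t^2}\,dt=\frac a2 .
\]
With Poisson arrivals and fixed $k$, it follows that $\E Z_N\sim\mu^{-1}\sqrt{N/\pi}$. Changing the service distribution can therefore lower $\E Z_N/\E Z_1$ from order $\sqrt N$ to order $\log^2N$, and no further.

\subsection{Shifted Gamma Service}

Let $A=0$ and $S=1+jY$, where $j\ge1$ is an integer and $Y$ is gamma with shape $1/j$ and rate one. Then $\E S=2$ and $|\phi(t)|^{2j}=1/(1+j^2t^2)$. Since $|1-\phi(t)|\le2t$,
\[
\E O^{(j+1)}_{n,n+k}\le\frac1\pi\int_0^\infty\frac{4\,dt}{1+j^2t^2}=\frac2j,\qquad\text{while}\qquad\E O^{(1)}_{n,n+k}\ge1 .
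\]
So the best distribution-free lower bounds for the individual stations add up to only $O(\log N)\,\E Z_1$. Theorem \ref{main} gains a second logarithm because one distribution cannot be nearly optimal at all stations together.

\subsection{Stable Service}

The finite mean assumption in Theorem \ref{tail} cannot be removed. Let $S$ be positive stable, with $\E e^{-sS}=\exp(-s^{3/4})$. Then
\[
\E\min(1,sS)\le2(1-\E e^{-sS})\le2s^{3/4}.
\]
In particular $\Gb(u)\le2u^{-3/4}$, so $r(0)<\infty$ and $\E S^{2/3}<\infty$. Since $S$ is unbounded, $G$ is admissible.

The variable $S$ has a bounded density and $T_i$ is distributed as $i^{4/3}S$. Hence $X_i$ has density at most $Ci^{-4/3}$ for $i\ge1$. The overlap at station $i+1$ vanishes unless the leader's service time exceeds $|A+X_i|$, and it is at most the other customer's service time. Therefore
\[
\E\bigl[(O^{(i+1)}_{n,n+k})^{2/3}\bigr]\le\E S^{2/3}\cdot\E\min(1,2Ci^{-4/3}S)=O(1/i).
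\]
By subadditivity, $\E[Z_N^{2/3}]=O(\log N)$. Thus $Z_N/\log^2N\to0$ in probability, although $\E Z_N/\log^2N\to\infty$.

\section{Conclusion}\label{conclusion}

For identical infinite server stations with independent service, the infimum of $\E Z_N/\E Z_1$ over admissible distributions is asymptotic to $\pi^{-2}\log^2N$. This result concerns long lines. We have not optimized the constant in the error term, and the coefficient of $\log N\log\log N$ remains open.

Two other questions are natural. The stable example shows that the typical overlap can be much smaller when service has infinite mean, and we have not determined its slowest growth in that case. It would also be useful to know whether a similar bound holds with finitely many servers, where the journeys of the two customers are no longer independent.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{half}}\label{apphalf}

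The finiteness of the integral in \eqref{mass} is familiar from the Chung--Fuchs criterion \cite{cf}. The use of a fractional power below comes from the standard proof that analytic functions with positive real part belong to $H^p$ for $p<1$; see \cite[Chapter 3]{dur}.

Extend $\theta_b(z)=\E e^{\ii z(S-b)^+}$ to the closed upper half-plane. It is continuous there, analytic in the interior, and bounded by one in modulus. For $y>0$ we have $1-\theta_b(\ii y)=y\,m_b(y)$.

Let $p\in\{1/2,1\}$ and $0<\eta<1$. The principal power $(1-\eta\theta_b)^{-p}$ is bounded, and its argument lies in $[-p\pi/2,p\pi/2]$. Its real part is therefore a bounded nonnegative harmonic function, and it is even on the real axis. Apply the Poisson formula at $\ii y$ and let $\eta\uparrow1$. Fatou's lemma gives
\begin{equation}\label{poisson}
\frac2\pi\int_0^\infty\frac y{y^2+t^2}\,\re\bigl[(1-\theta_b(t))^{-p}\bigr]\,dt\le\bigl(y\,m_b(y)\bigr)^{-p}.
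\end{equation}

First take $p=1$ and $y=s$. On $(0,\eps s)$ we have $s/(s^2+t^2)\ge1/(s(1+\eps^2))$, and \eqref{mass} follows.

Next take $p=1/2$ and $y\le s$. For almost every $t\in B\cap(0,y]$,
\[
\frac y{y^2+t^2}\ge\frac1{2y},\qquad
\re\bigl[(1-\theta_b(t))^{-1/2}\bigr]\ge\frac{|1-\theta_b(t)|^{-1/2}}{\sqrt2}\ge\frac1{\eps\sqrt{2y\,m_b(s)}} .
\]
Since $m_b(y)\ge m_b(s)$, inequality \eqref{poisson} shows that $B\cap(0,y]$ has measure at most $\sqrt2\,\pi\eps y\le5\eps y$. \qed

\subsection{Proof of Lemma \ref{local}}\label{applocal}

Every requirement below that $N$ be large is independent of $G$ and $a$. For $y>0$, monotonicity gives $y\,\Gb(a+y)^2\le\int_0^y\Gb(u)\Gb(u+a)\,du\le1$. Thus
\begin{equation}\label{tailbound}
\Gb(a+y)\le y^{-1/2}.
\end{equation}

\emph{The arrival gap.} Suppose that $a>L^9$. Put $J=\lfloor L^{9/2}/2\rfloor$, which is less than $N$ for large $N$, and let $1\le i\le J$. By \eqref{tailbound}, the probability that some summand of $T_i$ exceeds $2a$ is at most $i/\sqrt a\le1/2$.

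If every summand is truncated at $2a$, the sum has variance at most $ia^2$. By Chebyshev's inequality, it is within $2a\sqrt i$ of its mean with probability at least $3/4$. Hence $T_i$ lies in some fixed interval of length $4a\sqrt i$ with probability at least $1/4$.

Divide this interval into at most $3\sqrt i$ intervals of length at most $2a$. By the Cauchy--Schwarz inequality, $T_i$ and its independent copy $T_i'$ lie in the same one with probability at least $1/(48\sqrt i)$. Since $X_i$ is symmetric,
\[
\PP(-2a\le X_i\le0)\ge\frac1{96\sqrt i}.
\]
On this event $r(a+X_i)\ge r(a)=1$. Equation \eqref{W} now gives $W_N(a)\ge\sqrt J/96$. This lower bound has order $L^{9/4}$, which contradicts $W_N(a)\le L^2$ for large $N$. Therefore $a\le L^9$.

\emph{Long service times.} Put $R=L^{13}$. By \eqref{tailbound}, for large $N$,
\[
\E\min(S,R)\le a+2\sqrt R\le2L^9 .
\]
If $T_i>R$, then the summands of $T_i$ truncated at $R$ add up to at least $R$. By Markov's inequality,
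\[
\PP(T_i>R)\le2i/L^4\le1/2\qquad\text{for }0\le i\le L^4/4 .
\]
For these $i$ and all $u\ge R$, we have $q_i(u)\ge\PP(T_i\le u)\,\Gb(u)\ge\Gb(u)/2$. There are at least $L^4/4$ such indices, and they are all less than $N$ for large $N$. The second expression in \eqref{W} gives
\[
L^2\ge W_N(a)\ge\frac{L^4}{16}\int_R^\infty\Gb(u)\Gb(u+a)\,du .
\]
Since $r(a)=1$, we conclude that for large $N$,
\[
m_a(L^{-14})\ge e^{-1/L}\int_0^R\Gb(u)\Gb(u+a)\,du\ge e^{-1/L}\Bigl(1-\frac{16}{L^2}\Bigr)\ge1-\frac2L .
\]
This is the second assertion of the lemma. \qed

\end{document}
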